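# Rank Thresholds for Classifying Random CP Tensors With and Without Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Support tensor machines classify a tensor through its CP factors, in the hope of using information that Gaussian discriminant methods miss. We determine when this information exists, and when polynomial classifiers can extract it, in a random factor model. Each observation is a tensor of fixed order $d\ge3$ and side $I\to\infty$. It is a noiseless sum of $r$ independent rank-one terms, where $r\to\infty$ at most polynomially in $I$. Each factor is a standard Gaussian vector plus a class-dependent sub-Gaussian latent vector of fixed dimension. The two class distributions differ but have the same mean and covariance.

The Bayes risk moves from $0$ to $1/2$ at rank $r\asymp I^{d-1}$. Polynomial classifiers have their own threshold $I^\rho$, where $\rho\in[d/2,d-1]$ is an explicit function of the moments in which the factor laws differ. For $r\le I^{\rho-\epsilon}$, a jointly weighted ensemble of constant-size random projections attains vanishing risk in polynomial time, without any decomposition. For $r\ge I^{\rho+\epsilon}$, every function of the signs of $I^\delta$ polynomials of degree $I^\delta$ has risk tending to $1/2$, for some $\delta>0$. This lower bound is unconditional and concerns the 0–1 risk. We also find the order of the smallest side to which a single random projection can reduce the tensor while keeping the Bayes risk small.

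## 1 Introduction

Tensor classifiers fall into two broad groups. Parametric methods assume a tensor normal distribution and work with means and covariances (Pan et al., 2019). Nonparametric methods compute a CP decomposition and apply a kernel to the factors (He et al., 2014). Li, Karim and Maiti (2021) argue for the second group because normality is too restrictive. Their Tensor Ensemble Classifier (TEC) reduces the cost by projecting each mode at random and combining the resulting classifiers.

Their analysis starts from tensors that are already in CP form, and it assumes that projection leaves the Bayes risk unchanged. Three questions lie behind these assumptions. When does a tensor retain any non-Gaussian information about its factors? Must it be decomposed before that information can be used? How far can it be projected before the information disappears?

We answer these questions in a version of the random factor models used in their simulations, in which the rank grows and the two classes have the same mean and covariance.

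**Our contribution.** Under assumptions AS.1–AS.3 of Section 5, we prove the following.

1. The Bayes risk tends to $0$ when $r\le(1-\epsilon)I^{d-1}/d$, and to $1/2$ when $r/I^{d-1}\to\infty$. The non-Gaussian information thus disappears at the order of rank at which the decomposition stops being unique.

2. Polynomial threshold classifiers have the exact rank exponent
$$
\rho=\frac d2+\max_{\mathbf m}\frac{(2d-\sum_jm_j)_+}{2(\max_jm_j-2)}.
$$
Here $\mathbf m=(m_1,\dots,m_d)$ ranges over the multidegrees, with entries of equal parity, at which the latent moments of the classes differ. Below this exponent a polynomial-time projection ensemble succeeds. Above it, threshold rules of polynomially large degree are asymptotically no better than guessing.

3. For a single Gaussian projection, the critical side length is $\max\{r^{1/(d-1)},\,Ir^{-1/m_*}\}$, where $m_*$ is the least total degree among those multidegrees.

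The second result marks off two regimes. If the classes differ in such a moment of total degree below $2d$, efficient classification continues past $I^{d/2}$, the conjectured limit of efficient decomposition. Otherwise polynomial classifiers stop at that limit, although the Bayes risk stays near zero up to rank of order $I^{d-1}$.

**Outline.** Section 2 reviews earlier work. Section 3 defines the model and the classifiers, and Section 4 gives the algorithm. Section 5 states the theorems, Section 6 works out examples, and Section 7 concludes. The proofs are in the appendix.

## 2 Related Work

Cannings and Samworth (2017) and Reeve and Kabán (2021) bound the excess risk of a projection ensemble through that of its members. Li et al. (2021) take this route for tensors. Such bounds cannot yield our positive result, because each of our projections is asymptotically uninformative on its own.

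Generic CP decompositions are unique up to rank $(1-o(1))I^{d-1}/d$ (Bocci et al., 2014). Polynomial-time decomposition of random symmetric third-order tensors reaches rank about $I^{3/2}$ (Ma et al., 2016). A recent preprint (arXiv:2612.07768) studies subexponential-time decomposition beyond the spectral threshold.

The closest lower bound is due to Wein (2023). He proved that $I^{d/2}$ is the threshold for estimating a distinguished, heavier component in mean square by low-degree polynomials. He noted the lack of a testing problem that explains this barrier, and asked about the model with equal weights. Section 6 gives such a testing problem for asymmetric Gaussian factors. Our upper bound uses his device of tensor networks without repeated edge indices, with graphs adapted to the moment being estimated.

Mikulincer (2020), Kunisky et al. (2024) and De and Kunisky (2026) compare sums of rank-one tensors with Gaussian tensors. Our problem compares two such sums with each other, including at ranks where both lie on a proper algebraic subvariety.

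A mean-square lower bound for polynomials does not prevent the *sign* of a polynomial from classifying well. Diakonikolas et al. (2025) proved testing lower bounds for polynomial threshold functions in non-Gaussian component analysis, building on Kane (2011) and Kelley and Meka (2022). We use the mollifier and the replacement scheme from that line of work. They depend on a comparison of consecutive derivatives of a polynomial at a Gaussian point. Our main new tool, Proposition 1, proves this comparison at a random low-rank tensor.

## 3 Methodology

### 3.1 Notations and Tensor Algebra

Tensors belong to $V=(\mathbb R^I)^{\otimes d}$. We write $\|\cdot\|$ for the Euclidean norm of any array, and $\|\cdot\|_q$ for the $L^q$ norm of a random array. For a polynomial $f$ on $V$, $\nabla^if$ is the array of its partial derivatives of order $i$.

A Gaussian modewise projection of side $P$ is the linear map
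$$
\mathscr A\circ\mathscr X=(\mathbf A^{(1)}\otimes\dots\otimes\mathbf A^{(d)})\mathscr X,
$$
where the matrices $\mathbf A^{(j)}\in\mathbb R^{P\times I}$ have independent standard normal entries. It can be applied without decomposing $\mathscr X$.

### 3.2 Random CP Factor Model

The label $Y$ is uniform on $\{-1,+1\}$. Given $Y=y$, we observe
$$
\mathscr X=\frac1{\sqrt r}\sum_{k=1}^rT_k,
$$
where the $T_k$ are independent copies of
$$
T=x^{(1)}\otimes\dots\otimes x^{(d)},\qquad x^{(j)}=U_j\mu^{(j)}+g^{(j)}.
$$
The $g^{(j)}$ are independent standard Gaussian vectors in $\mathbb R^I$. Independently of them, $\mu=(\mu^{(1)},\dots,\mu^{(d)})\in(\mathbb R^s)^d$ has law $\pi_y$. Its blocks may be dependent. The matrices $U_j\in\mathbb R^{I\times s}$ are common to both classes.

For $\mathbf m\in\mathbb N_0^d$, put $|\mathbf m|=\sum_jm_j$, $\bar m=\max_jm_j$, and
$$
M_y(\mathbf m)=\mathbb E_y\bigotimes_{j=1}^d(\mu^{(j)})^{\otimes m_j}.
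$$
Changing the signs of two factors leaves $T$ unchanged, so only multidegrees whose entries have equal parity can be observed. Define
$$
\mathcal M=\{\mathbf m:\ m_1\equiv\dots\equiv m_d \pmod 2,\ \ M_+(\mathbf m)\ne M_-(\mathbf m)\}.
$$

### 3.3 Additive Rules and Polynomial Rules

The risk of a classifier is $\mathcal R(h)=\mathbb P(h(\mathscr X)\ne Y)$, and $\mathcal R^*$ is the Bayes risk.

An *additive rule* thresholds $\sum_k\Phi(T_k)$ for some function $\Phi$. Every decision function of the CP kernel $\sum_{k,l}\prod_jK^{(j)}(x_k^{(j)},\tilde x_l^{(j)})$ has this form. An additive rule needs the decomposition.

A *polynomial rule of complexity $D$* is any $\{-1,+1\}$-valued function of
$$
\operatorname{sign}f_1(\mathscr X),\dots,\operatorname{sign}f_K(\mathscr X),
$$
where $K\le D$ and each $f_a$ is a polynomial of degree at most $D$ in the entries of $\mathscr X$. The coefficients are unrestricted. One example is a majority vote of at most $D$ machines with polynomial kernels of degree at most $D$, each applied to a linear projection of $\mathscr X$.

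## 4 Model Estimation

The following ensemble uses products of random linear measurements, in the manner of Kar and Karnick (2012).

**Algorithm 1.** The inputs are training data $(\mathscr X_i,Y_i)_{i\le n}$, a side $\ell$, and an ensemble size $b$.

1. Draw independent Gaussian modewise projections $\mathscr A_1,\dots,\mathscr A_b$ of side $\ell$.
2. Define $\psi_a(\mathscr X)=\prod_{t=1}^\ell(\mathscr A_a\circ\mathscr X)_{t,\dots,t}$.
3. Choose $w_0,\dots,w_b$ to minimize $\sum_i\big(Y_i-w_0-\sum_aw_a\psi_a(\mathscr X_i)\big)^2$.
4. Return $\hat h=\operatorname{sign}(w_0+\sum_aw_a\psi_a)$, with ties assigned to $+1$.

Unlike TEC, this algorithm fits the weights jointly and computes no decomposition.

### 4.1 Choice of Parameters

We take $\ell$ constant, $b=I^{d\ell}$ and $n=Ib$. Training then uses polynomially many arithmetic operations. The algorithm does not use $r$, $U_j$ or $\pi_\pm$, apart from the choice of $\ell$. We have not optimized the polynomial exponents.

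## 5 Statistical Property

We make the following assumptions throughout.

- **AS.1** The integers $d\ge3$ and $s\ge1$ and the sub-Gaussian laws $\pi_\pm$ are fixed. Each $U_j$ has orthonormal columns.
- **AS.2** $I\to\infty$, $r\to\infty$, and $r\le I^B$ for a fixed $B$.
- **AS.3** The set $\mathcal M$ is nonempty, and $\bar m\ge3$ for every $\mathbf m\in\mathcal M$.

If $\mathcal M$ is empty, the two classes have the same law. The mean and covariance of $\mathscr X$ correspond exactly to the observable moments with $\bar m\le2$. Thus AS.3 says that the classes differ but share their mean and covariance.

Set $m_*=\min_{\mathbf m\in\mathcal M}|\mathbf m|$ and
$$
\rho(\mathbf m)=\frac d2+\frac{(2d-|\mathbf m|)_+}{2(\bar m-2)},\qquad \rho=\max_{\mathbf m\in\mathcal M}\rho(\mathbf m).
$$
Then $d/2\le\rho\le d-1$. Indeed, $\rho(\mathbf m)$ is the larger of $d/2$ and $(d\bar m-|\mathbf m|)/(2\bar m-4)$. The upper bound follows from $|\mathbf m|\ge\bar m$ when $\bar m\ge4$, and from $|\mathbf m|\ge d+2$ when $\bar m=3$.

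Below, $\epsilon\in(0,1)$ is fixed.

### 5.1 Bayes Risk

**Theorem 1.** Assume AS.1–AS.3.

(a) If $r\le(1-\epsilon)I^{d-1}/d$, then an additive rule has risk tending to $0$. In particular, $\mathcal R^*\to0$.

(b) If $r/I^{d-1}\to\infty$, then $\mathcal R^*\to1/2$. When $\rho<d-1$, it suffices that $r\ge C_0I^{d-1}$ for a constant $C_0$.

### 5.2 Risk of the Ensemble Classifier

**Theorem 2.** Assume AS.1–AS.3 and $r\le I^{\rho-\epsilon}$. There is a constant $\ell$, depending only on $\pi_\pm$ and $\epsilon$, such that Algorithm 1 with $b=I^{d\ell}$ and $n=Ib$ satisfies $\mathbb E\,\mathcal R(\hat h)\to0$.

### 5.3 Risk of Polynomial Rules

The output of Algorithm 1 is a polynomial rule of constant complexity. Its rank exponent cannot be improved even by rules of polynomially growing complexity.

**Theorem 3.** Assume AS.1–AS.3 and $r\ge I^{\rho+\epsilon}$. Put $\delta=\epsilon/(250d)$. For all large $I$, every polynomial rule $h$ of complexity $I^\delta$ satisfies
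$$
\mathcal R(h)\ge\tfrac12-I^{-\delta}.
$$

The bound is uniform over rules. It therefore holds for any training method and any sample size, even when the model is known. Its proof rests on the following property.

**Proposition 1.** Assume AS.1, AS.2 and $r\ge I^{d/2+\epsilon}$. Put $\delta=\epsilon/(250d)$ and $\Lambda=2I^{10(d+2)\delta}$. There is a constant $C$ such that, for either class and every polynomial $f$ of degree at most $I^\delta$, with probability at least $1-CI^{-3\delta}$,
$$
\|\nabla^{i+1}f(\mathscr X)\|\le\Lambda\|\nabla^if(\mathscr X)\|\quad\text{for all }i\ge0.
$$

The derivatives are taken in all $I^d$ directions, although $\mathscr X$ lies on a variety of dimension at most $drI$.

### 5.4 Price for Random Projection

Let $\mathcal R^*_{\mathscr A}$ be the Bayes risk based on $\mathscr A\circ\mathscr X$, with $\mathscr A$ known.

**Theorem 4.** Assume AS.1–AS.3. Let $\mathscr A$ be a Gaussian modewise projection of side $P\le I$, and put
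$$
P_*=\max\{r^{1/(d-1)},\ I\,r^{-1/m_*}\}.
$$
If $P/P_*\to\infty$, then $\mathbb E\mathcal R^*_{\mathscr A}\to0$. If $P/P_*\to0$, then $\mathbb E\mathcal R^*_{\mathscr A}\to1/2$.

Since $P_*\ge I^{m_*/(m_*+d-1)}$, a single projection must have polynomially large side at every rank. Theorem 2 succeeds with members of constant side.

## 6 Examples

For tensors with three or four modes, all the possibilities can be listed. Use the first applicable row, with multidegrees taken up to order.

| $d$ | Multidegree in $\mathcal M$ | Polynomial threshold | Bayes threshold |
|---|---|---|---|
| 3 | $(4,0,0)$ or $(3,1,1)$ | $I^2$ | $I^2$ |
| 3 | neither | $I^{3/2}$ | $I^2$ |
| 4 | $(4,0,0,0)$ or $(3,1,1,1)$ | $I^3$ | $I^3$ |
| 4 | $(4,2,0,0)$ | $I^{5/2}$ | $I^3$ |
| 4 | $(6,0,0,0)$ | $I^{9/4}$ | $I^3$ |
| 4 | none of these | $I^2$ | $I^3$ |

Every row occurs. Take $s=1$ and densities on $[-1,1]^d$ proportional to $1\pm\prod_jp_{m_j}(\mu^{(j)})$, where $p_m$ is the Legendre polynomial of degree $m$. Then $\mathbf m$ is the unique coordinatewise minimal element of $\mathcal M$.

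**A testing problem for decomposition.** Take $s=1$, $U_1=e_1$, and $\mu^{(j)}=0$ for $j\ge2$. In class $-1$, let $\mu^{(1)}$ be standard normal. In class $+1$, let it follow the $d$-point Gauss–Hermite quadrature law. The first differing moment has degree $2d$, so $\rho=d/2$. After the first slice in mode 1 is divided by $\sqrt2$, class $-1$ is an equally weighted sum of rank-one tensors with standard Gaussian factors.

Suppose $I^{d/2+\epsilon}\le r\le(1-\epsilon)I^{d-1}/d$. By Theorem 3, polynomial rules of complexity $I^\delta$ cannot distinguish the classes. Any algorithm that exactly decomposes class $-1$ tensors with high probability does distinguish them. Run it, and answer $+1$ if it fails to return a valid $r$-term decomposition within its time bound. Otherwise the decomposition is almost surely the true one, by uniqueness, and we apply the additive rule of Theorem 1.

## 7 Conclusion

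In this factor model, non-Gaussian information survives up to rank of order $I^{d-1}$. Polynomial rules can use it up to rank $I^{\rho+o(1)}$, and an ensemble of constant-size projections attains that exponent.

The lower bound concerns polynomial rules and does not cover every polynomial-time algorithm. We do not treat constant rank, or the behavior of polynomial rules within the window $r=I^{\rho+o(1)}$. The smallest training sample that attains $\rho$ also remains to be determined.

## A Appendix

### A.1 Definition of parameters

The constants $c,C>0$ may depend on $d,s,\pi_\pm,B,\epsilon$, and $I$ is taken large. Put
$$
Z=T/\sqrt r,\qquad \Delta_t=\mathbb E_+T^{\otimes t}-\mathbb E_-T^{\otimes t}.
$$
We write $Z_\pm$ for a copy of $Z$ from class $\pm1$. For a Euclidean space $E$ and $W\in E\otimes V^{\otimes t}$, the contraction with $z^{\otimes t}$ is denoted by $W[z^{\otimes t}]\in E$.

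To prepare for Theorem 4, Sections A.2 and A.3 allow the singular values of each $U_j$ to lie in $[\tau/2,2\tau]$, for any $\tau=\tau(I)\in(0,1]$. The constants do not depend on $\tau$. Under AS.1 we take $\tau=1$.

Call $\mathbf m\in\mathcal M$ *minimal* if no other element of $\mathcal M$ is coordinatewise below it. Both $m_*$ and $\rho$ are attained at minimal elements.

### A.2 Useful lemmas

**Lemma 1.**

(a) For independent $T,T'$ from one class and $t\ge1$, $\ \mathbb E|\langle T,T'\rangle|^t\le(Ct(I+t))^{dt/2}$.

(b) For even $q$ and $t\ge1$,
$$
\|W[Z^{\otimes t}]\|_q\le\big((Cqt)^{d/2}I^{d/4}r^{-1/2}\big)^t\|W\|.
$$

(c) Under AS.3, $\Delta_1=\Delta_2=0$, and for $t\ge3$,
$$
r^{1-t/2}\|\Delta_t\|\le(Ct)^{dt/2}(I^\rho/r)^{(t-2)/2}.
$$

*Proof.* (a) Each factor $x$ satisfies $\|\langle x,u\rangle\|_p\le C\sqrt p\,\|u\|$ and $\|x\|_p\le C\sqrt{I+p}$. Hence $\|\langle x,x'\rangle\|_p\le C\sqrt{p(I+p)}$. Apply Hölder's inequality across the modes, with $p=dt$.

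(b) The quantity $\|W[T^{\otimes t}]\|^q$ is a linear form in $T^{\otimes qt}$ whose coefficient array has norm at most $\|W\|^q$. By (a),
$$
\|\mathbb ET^{\otimes qt}\|^2=\mathbb E\langle T,T'\rangle^{qt}\le(Cq^2t^2I)^{dqt/2}.
$$
The Cauchy–Schwarz inequality gives the claim.

(c) Expand each of the $dt$ factors of $T^{\otimes t}$ into its latent and Gaussian parts. Up to a permutation of indices, each of the $2^{dt}$ contributions to $\Delta_t$ has the form
$$
\Big[\Big(\bigotimes_jU_j^{\otimes m_j}\Big)\big(M_+(\mathbf m)-M_-(\mathbf m)\big)\Big]\otimes\bigotimes_j\mathbb Eg^{\otimes(t-m_j)}.
$$
It vanishes unless every $t-m_j$ is even and $\mathbf m\in\mathcal M$, which forces $t\ge\bar m\ge3$.

Sub-Gaussianity bounds the norm of the bracket by $(Ct)^{|\mathbf m|/2}$. Wick's formula gives $\|\mathbb Eg^{\otimes u}\|\le u^{u/2}I^{u/4}$. The contribution therefore has norm at most $(Ct)^{dt/2}I^{(dt-|\mathbf m|)/4}$. Finally, $t\ge\bar m$ implies
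$$
\frac{dt-|\mathbf m|}2=\frac d2(t-2)+\frac{2d-|\mathbf m|}2\le\rho\,(t-2).\qquad\square
$$

An *$\mathbf m$-graph* is a loopless multigraph with edge colors $1,\dots,d$, in which color $j$ is a matching that misses exactly $m_j$ vertices. For a partition of its vertices, let $p$ be the number of blocks and $\kappa$ the number of edges joining different blocks.

**Lemma 2.** Let $\mathbf m\in\mathcal M$.

(a) If $|\mathbf m|<2d$, there is a connected $\mathbf m$-graph on $\bar m$ vertices such that every partition with $p\ge2$ satisfies
$$
\kappa\ge(dp-|\mathbf m|)/2. \tag{1}
$$

(b) There is a connected $\mathbf m$-graph such that every partition satisfies $\kappa\ge(d/2-\epsilon)(p-1)$.

*Proof.* Let $G_0$ be a $d$-edge-connected union of $d$ perfect matchings. If the $m_j$ are odd, delete one vertex. Then delete $\lfloor m_j/2\rfloor$ edges of each color $j$. The result is an $\mathbf m$-graph $G$, say on $\ell$ vertices, with $(d\ell-|\mathbf m|)/2$ edges.

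A nonempty proper vertex set $S$ of $G_0$ has at least $d$ boundary edges, so it spans at most $d(|S|-1)/2$ edges. Summing over the blocks proves (1) for $G$.

We use Mader's theorem: the edge connectivity of a finite connected vertex-transitive simple graph equals its degree.

(a) Let $G_0$ have $\bar m$ or $\bar m+1$ vertices, whichever is even. Take $\lfloor d/2\rfloor$ copies of a Hamiltonian cycle, and add the antipodal matching if $d$ is odd. A cycle is 2-edge-connected, and a cycle with its antipodal matching is 3-edge-connected. Hence $G_0$ is $d$-edge-connected. Inequality (1) with $p=2$ shows that $G$ is connected.

(b) Let $G_0$ have vertex set $\mathbb Z_N^{d-1}\times\{0,1\}$, with $N$ large. Color $j$ joins $(z,0)$ to $(z+e_j,1)$, where $e_1,\dots,e_{d-1}$ are the unit vectors and $e_d=0$. This graph is simple, connected and vertex-transitive. Choose the deleted edges and vertex so that their mutual distances tend to infinity with $N$.

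We first show that a set $S$ with at most $K$ boundary edges in $G_0$ has size or co-size bounded in terms of $K$ and $d$. Let $S_0=\{z:(z,0)\in S\}$. Color $d$ gives $\big||S|-2|S_0|\big|\le K$. The paths $(z,0),(z+e_j,1),(z+e_j,0)$ show that $S_0$ has at most $dK$ boundary edges in the torus. By the edge-isoperimetric inequality (Bollobás and Leader, 1991), that boundary is at least $\min(|S_0|,|S_0^c|)^{1-1/(d-1)}$. Since $d\ge3$, the claim follows.

Now take a partition of $G$ with $p\ge2$. We may assume that its blocks are connected, because splitting a block into its components raises $p$ and preserves $\kappa$. If $p-1\ge|\mathbf m|/(2\epsilon)$, then (1) gives the result.

Otherwise, suppose for a contradiction that $\kappa<d(p-1)/2$. Both $p$ and the boundaries of the blocks in $G_0$ are then bounded independently of $N$. For large $N$, all blocks but one have bounded size.

Call these $p-1$ blocks *parts*, and count the deleted vertex, if there is one, as a further part. Group the parts into *clusters*, the connected components of the subgraph of $G_0$ induced on their union. Each cluster has bounded diameter, so it meets at most one of the chosen deletions.

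Consider a cluster with $u$ parts. Each part has at least $d$ boundary edges, and so does the cluster. Hence at least $d(u+1)/2$ edges of $G_0$ leave one of its parts.

- If the cluster does not contain the deleted vertex, at most one of these edges is missing from $G$. At least $du/2$ remain.
- If it contains that vertex, $d$ edges are missing. At least $d(u-1)/2$ remain, and the cluster has $u-1$ blocks.

No edge is counted for two clusters. Summing gives $\kappa\ge d(p-1)/2$, a contradiction. The case $p=2$ shows that $G$ is connected. $\square$

**Lemma 3.** Let $\mathbf m\in\mathcal M$ be minimal, and let $G$ be a fixed connected $\mathbf m$-graph on $\ell$ vertices. There is a homogeneous polynomial $\Phi$ of degree $\ell$ on $V$ such that, with $\theta_y=\mathbb E_y\Phi(T)$,
$$
|\theta_+-\theta_-|\ge c\tau^{|\mathbf m|},\qquad \mathbb E_y\Phi(T)^2\le C,
$$
$$
\mathbb E_y\Big(\Phi\Big(\sum_kT_k\Big)-\sum_k\Phi(T_k)\Big)^2\le C\max r^pI^{-\kappa}.
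$$
The maximum is over the partitions of $G$ with $p\ge2$.

*Proof.* Rotate each mode so that the range of $U_j$ consists of the first $s$ coordinates. Let $\xi^{(j)}$ be these coordinates of $x^{(j)}$.

Expand $\bigotimes_j(\xi^{(j)})^{\otimes m_j}$ as in Lemma 1(c). By minimality, only the purely latent term contributes to the difference between the classes. That term has norm at least $c\tau^{|\mathbf m|}$. Hence some monomial $\prod_j\prod_{t\le m_j}\xi^{(j)}_{i(j,t)}$ has class means differing by at least $c\tau^{|\mathbf m|}$.

Assign $i(j,1),\dots,i(j,m_j)$ as the mode-$j$ indices of the vertices missed by color $j$. Give each edge $e$ a set $J_e\subset\{s+1,\dots,I\}$ of size $J=\lfloor(I-s)/\ell\rfloor$, with disjoint sets for edges of the same color. A choice of $i_e\in J_e$ for every edge supplies the remaining indices, so each vertex $v$ receives a full multi-index $\iota(v)$. Define
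$$
\Phi(z)=J^{-|E(G)|}\sum_{(i_e)}\prod_vz_{\iota(v)}.
$$

Then $\Phi(\sum_kT_k)=\sum_\alpha\Phi_\alpha$, where $\alpha$ assigns a term $k\le r$ to each vertex. Each $\Phi_\alpha$ is a monomial in the $\xi$ variables, multiplied by one factor
$$
J^{-1}\sum_{i\in J_e}g^{(j)}_{\alpha(u),i}\,g^{(j)}_{\alpha(v),i}
$$
for every edge $e=uv$ of color $j$. Different edges use independent Gaussian coordinates, and these are independent of the $\xi$ variables.

An edge factor has second moment at most $3$ if $\alpha(u)=\alpha(v)$, and exactly $1/J$ otherwise. Thus $\mathbb E\Phi_\alpha^2\le CI^{-\kappa}$, where $\kappa$ belongs to the partition into the level sets of $\alpha$. The constant assignments sum to $\sum_k\Phi(T_k)$. For them every edge factor has mean one, which proves the first two claims.

Let $\alpha$ and $\beta$ be nonconstant. Then $\mathbb E\Phi_\alpha\Phi_\beta=0$ unless they assign the same unordered pair to every edge that either of them cuts. Since $G$ is connected, this forces $\alpha$ and $\beta$ to have the same range. Each $\alpha$ is therefore non-orthogonal to at most $\ell^\ell$ assignments. Each partition comes from at most $r^p$ assignments, and the last claim follows. $\square$

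The scalar case of the next lemma is Kane's relative anti-concentration inequality, in a weak form that suffices here.

**Lemma 4.** Let $H$ be a polynomial map of degree at most $K$ between Euclidean spaces, and let $\omega$ be standard Gaussian. For an absolute constant $C$ and every $\lambda>0$,
$$
\mathbb P(\|\nabla H(\omega)\|>\lambda\|H(\omega)\|)\le CK\lambda^{-1/2}.
$$

*Proof.* Let $f$ be a nonzero scalar polynomial of degree at most $K$, and let $\omega'$ be an independent copy of $\omega$. Put $u(\theta)=f(\omega\cos\theta+\omega'\sin\theta)$. For each $\theta$, the pair $(u(\theta),u'(\theta))$ has the law of $(f(\omega),\langle\nabla f(\omega),\omega'\rangle)$.

The function $e^{iK\theta}u(\theta)$ is a polynomial in $e^{i\theta}$ with at most $2K$ roots $z_a$. Therefore
$$
|u'/u|\le K+\sum_a|e^{i\theta}-z_a|^{-1}.
$$
Since $\sup_z\int_0^{2\pi}|e^{i\theta}-z|^{-1/2}d\theta<\infty$, we get $\mathbb E|\langle\nabla f(\omega),\omega'\rangle/f(\omega)|^{1/2}\le CK$.

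We may assume $H\ne0$. Take $f=\langle\gamma,H\rangle$, with $\gamma$ an independent standard Gaussian vector, and condition on $\omega$. By the Paley–Zygmund inequality, $|\langle\gamma,\nabla H\,\omega'\rangle|\ge\|\nabla H\|/2$ with probability at least $1/16$. Also, $|\langle\gamma,H\rangle|\le6\|H\|$ except with probability at most $1/36$. On the event in the statement, the scalar ratio thus exceeds $\lambda/12$ with conditional probability at least $1/16-1/36$. Markov's inequality completes the proof. $\square$

### A.3 Proof of Theorem 1

**(a)** Theorem 7.1 of Bocci et al. (2014) states that a general tensor of rank $r$ in $(\mathbb C^I)^{\otimes d}$, $d\ge3$, has a unique $r$-term decomposition when
$$
r\le\frac{I^d-(3I-2)I^{d-2}}{d(I-1)+1}.
$$
Our factors have a density, so they almost surely avoid the exceptional algebraic set. Hence $\sum_k\Phi(T_k)$ is almost surely a function of $\mathscr X$.

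Take $\Phi$ from Lemma 3, with $|\mathbf m|=m_*$ and the graph of Lemma 2(b). Threshold $r^{-1}\sum_k\Phi(T_k)$ at $(\theta_++\theta_-)/2$. By Chebyshev's inequality, the risk is at most
$$
C/(r\tau^{2m_*}). \tag{2}
$$

**(b)** Suppose $r\ge C_0I^{d-1}$ with $C_0$ large. We change the terms from one class to the other, one at a time, and bound the total variation cost of each replacement.

*The other terms contain Gaussian noise.* At least $\lfloor r/2\rfloor$ of the other terms belong to one class. For these terms put $u_k=x_k^{(2)}\otimes\dots\otimes x_k^{(d)}$. Condition on all their variables except the $g_k^{(1)}$. Their contribution to $\mathscr X$ is then Gaussian with covariance $\mathrm{Id}\otimes\Sigma$, where $\Sigma=r^{-1}\sum_ku_ku_k^\top$.

We bound $\Sigma$ from below by the small-ball method (Koltchinskii and Mendelson, 2015). Fix a unit vector $w$. Given the latent vector, $\langle w,u_k\rangle$ is a Gaussian polynomial of degree at most $d-1$ with second moment at least one. Hypercontractivity and the Paley–Zygmund inequality give
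$$
\mathbb P(|\langle w,u_k\rangle|\ge1/2)\ge c_d>0.
$$
As $w$ varies, these events form a class of VC dimension $O(I^{d-1})$. With probability at least $1-e^{-cr}$, each of them therefore holds for at least a fraction $c_d/2$ of the indices. In that case $\Sigma\succeq\sigma^2\mathrm{Id}$, where $\sigma^2=c_d/24$.

Consequently, one replacement costs at most
$$
e^{-cr}+\mathrm{TV}(Z_++\sigma\Xi,\ Z_-+\sigma\Xi),
$$
where $\Xi$ is an independent standard Gaussian tensor.

*One term in Gaussian noise.* We use the second moment method for spiked tensors (see Perry et al., 2020). Condition $T$ on $\max_j\|x^{(j)}\|^2\le4I$, at a total variation cost of $Ce^{-cI}$. Let $\tilde\Delta_t$ be the resulting moment differences, and let $L_\pm$ be the resulting densities relative to the law of $\sigma\Xi$. Then
$$
\mathbb E(L_+-L_-)^2(\sigma\Xi)=\sum_{t\ge1}\frac{\|\tilde\Delta_t\|^2}{t!\,(\sigma^2r)^t}. \tag{3}
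$$

Put $\bar t=\min(t,I)$. Lemma 1(a) for $t\le I$, and the truncation for $t>I$, give $\|\tilde\Delta_t\|^2\le(CI\bar t)^{dt/2}$. Since $t!\ge(\bar t/e)^t$, the $t$-th term of (3) is at most
$$
(CI^{d-1}/r)^t(\bar t/I)^{(d/2-1)t}\le2^{-t}(\bar t/I)^{t/2}.
$$
Fix an integer $t_0>4B$. The terms with $t\ge t_0$ sum to $O(I^{-t_0/2})=o(r^{-2})$.

For $t<t_0$, the Cauchy–Schwarz inequality gives $\|\tilde\Delta_t-\Delta_t\|\le Ce^{-cI}$, and Lemma 1(c) applies. Taking the square root of (3) and summing over the $r$ replacements yields
$$
\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le C(I^\rho/r)^{1/2}+o(1).
$$
This tends to zero in both stated cases. Finally, $\mathcal R^*=(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-))/2$. $\square$

### A.4 Proof of Theorem 2

By Lemma 3 and homogeneity,
$$
\mathbb E_y\big(r^{\ell/2-1}\Phi(\mathscr X)-\theta_y\big)^2\le C/r+C\max r^{p-2}I^{-\kappa}. \tag{4}
$$

Suppose first that $\rho>d/2$. Take a minimal $\mathbf m$ attaining $\rho$, and the graph of Lemma 2(a). Then $r^{p-2}I^{-\kappa}\le r^{p-2}I^{-(dp-|\mathbf m|)/2}$. The logarithm of this bound is affine in $p$, so it suffices to check the endpoints. At $p=2$ the bound is at most $I^{-1/2}$. At $p=\bar m$ it equals $(r/I^\rho)^{\bar m-2}$.

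If $\rho=d/2$, take any minimal $\mathbf m$ and the graph of Lemma 2(b). Then
$$
r^{p-2}I^{-\kappa}\le r^{-1}(r/I^{d/2-\epsilon})^{p-1}\le1/r.
$$

In both cases (4) tends to zero. Hence
$$
f=\frac{2r^{\ell/2-1}\Phi-\theta_+-\theta_-}{\theta_+-\theta_-}
$$
satisfies $\mathbb E(f(\mathscr X)-Y)^2\to0$.

Every monomial of degree $\ell$ is a possible value of $\psi_a$. A nonzero linear functional on the homogeneous polynomials of degree $\ell$, evaluated at $\psi_a$, is thus a nonzero polynomial in the projection entries. It is almost surely nonzero. Each new $\psi_a$ therefore increases the span until it is the whole space, whose dimension is at most $b$.

It follows that $f$ is almost surely feasible in the least squares problem. The training error of $\hat h$ is at most the minimal average squared loss, which is at most that of $f$. So the expected training error tends to zero. Given the projections, the class of classifiers has VC dimension at most $b+1$. The expected difference between risk and training error is therefore $O(\sqrt{b/n})=o(1)$. $\square$

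### A.5 Proof of Proposition 1

Put
$$
D=I^\delta,\qquad\lambda=I^{10\delta},\qquad\Lambda=2\lambda^{d+2},\qquad\eta=I^{-\epsilon/3}.
$$
Fix an even $q$ with $q\epsilon/4>B+1$. The choice of $\delta$ ensures that $\eta\Lambda^2\to0$. Since $r\ge I^{d/2+\epsilon}$, Lemma 1(b) gives, for either class,
$$
\|W[Z^{\otimes t}]\|_q\le\eta^t\|W\|\qquad(0\le t\le2D). \tag{5}
$$

The idea is to add one more rank-one term and differentiate once in each of its factors. Up to a small error, this produces the full gradient in $V$.

Write $\nu_i=\|\nabla^if(\mathscr X)\|$, and fix $i<\deg f$. Let $Z_0$ be an independent copy of $Z$ from the class of $\mathscr X$, and put
$$
H=\nabla^if(\mathscr X+Z_0).
$$
Let $\omega$ collect the Gaussian vectors $g_k^{(j)}$ for $0\le k\le r$. Given the latent vectors, $H$ is a polynomial in $\omega$ of degree at most $dD$. Applying Lemma 4 $d$ times gives $\|\nabla_\omega^dH\|\le\lambda^d\|H\|$, except with probability $CD\lambda^{-1/2}$.

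Let $\partial_kH$ be the array of mixed derivatives with one derivative in each of $g_k^{(1)},\dots,g_k^{(d)}$. These are disjoint subarrays of $\nabla_\omega^dH$. At most $r/\lambda^2$ indices $k$ can therefore satisfy $\sqrt r\|\partial_kH\|>\lambda\|\nabla^d_\omega H\|$. The $r+1$ terms are exchangeable, so
$$
\sqrt r\,\|\partial_0H\|\le\lambda^{d+1}\|H\| \tag{6}
$$
except with probability $CD\lambda^{-1/2}$.

Now condition on $\mathscr X$ and expand
$$
H=\sum_{t\ge0}\frac1{t!}\nabla^{i+t}f(\mathscr X)[Z_0^{\otimes t}].
$$
By (5), the conditional $L^2$ norm of $H$ is at most $\sum_{t\ge0}\eta^t\nu_{i+t}$.

The operator $\sqrt r\,\partial_0$ sends the term $t=1$ to $\nabla^{i+1}f(\mathscr X)$. For $t\ge2$, the product rule writes $\sqrt r\,\partial_0(W[Z_0^{\otimes t}])$ as a sum of $t^d$ terms. Each leaves one index free in every mode and contracts the other $t-1$. It thus equals $W'[Z_0^{\otimes(t-1)}]$, where $W'$ is an index permutation of $W$. Applying (5) again gives, conditionally on $\mathscr X$,
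$$
\|\sqrt r\,\partial_0H-\nabla^{i+1}f(\mathscr X)\|_2\le C\sum_{t\ge2}\eta^{t-1}\nu_{i+t}.
$$

Combine these two $L^2$ bounds with (6), using Chebyshev's inequality at level $\lambda$ and a union bound over $i$. Except with probability $CD^2\lambda^{-1/2}=CI^{-3\delta}$, we have for every $i<\deg f$
$$
\nu_{i+1}\le\lambda^{d+2}\sum_{t\ge0}\eta^t\nu_{i+t}+C\lambda\sum_{t\ge2}\eta^{t-1}\nu_{i+t}. \tag{7}
$$

We finish by downward induction on $i$. The claim is trivial for $i\ge\deg f$. If it holds above $i$, then $\nu_{i+t}\le\Lambda^{t-1}\nu_{i+1}$ for $t\ge1$. Inequality (7) becomes
$$
\nu_{i+1}\le\tfrac12\Lambda\nu_i+C\eta\Lambda^2\nu_{i+1}.
$$
For large $I$, this gives $\nu_{i+1}\le\Lambda\nu_i$. $\square$

### A.6 Proof of Theorem 3

Keep the parameters of Section A.5, and put $R=1/(16\Lambda D^2)$. The choice of $\delta$ gives
$$
D^{d/2}/R=o(I^{\epsilon/12}),\qquad \eta\Lambda\le\eta/R\le I^{-\epsilon/4}. \tag{8}
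$$

Let $h$ depend on the signs of $f_1,\dots,f_K$. We may assume that these polynomials are nonconstant. Write $\nu_{a,i}(x)=\|\nabla^if_a(x)\|$ for $0\le i\le\deg f_a$. The last of these is a positive constant.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define
$$
\phi(x)=h(x)\prod_{a=1}^K\ \prod_{i<\deg f_a}\chi\!\left(\frac{\nu_{a,i+1}(x)^2}{\Lambda^2\nu_{a,i}(x)^2}\right),
$$
with $\phi(x)=0$ if a denominator vanishes. By Proposition 1, in either class,
$$
\mathbb P(\phi(\mathscr X)\ne h(\mathscr X))\le CI^{-2\delta}. \tag{9}
$$

We claim that, uniformly in $x\in V$,
$$
r\,|\mathbb E\phi(x+Z_+)-\mathbb E\phi(x+Z_-)|\le CI^{-\epsilon/4}. \tag{10}
$$

**Case 1: $\nu_{a,i+1}(x)>2\Lambda\nu_{a,i}(x)$ for some $a$ and $i$.** Fix such an $a$, take the largest such $i$, and put $\nu=\nu_{a,i+1}(x)>0$. Then $\nu_{a,i+t}(x)\le(2\Lambda)^{t-1}\nu$ for $t\ge1$. Taylor's formula and (5) give, in either class,
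$$
\|\nabla^if_a(x+Z)-\nabla^if_a(x)\|_q\le2\eta\nu,
$$
$$
\|\nabla^{i+1}f_a(x+Z)-\nabla^{i+1}f_a(x)\|_q\le4\eta\Lambda\nu.
$$
Except with probability $C(\eta\Lambda)^q$, it follows that
$$
\nu_{a,i}(x+Z)\le0.6\,\nu/\Lambda,\qquad\nu_{a,i+1}(x+Z)\ge0.9\,\nu.
$$
These inequalities force $\phi(x+Z)=0$. Since $r(\eta\Lambda)^q\le I^{-1}$, claim (10) holds.

**Case 2: $\nu_{a,i+1}(x)\le2\Lambda\nu_{a,i}(x)$ for all $a$ and $i$.** All the $\nu_{a,i}(x)$ are now positive. Define polynomials in $z$ by
$$
u_{a,i}(z)=\frac{\nu_{a,i}(x+z)^2}{\nu_{a,i}(x)^2}-1,\qquad w_a(z)=\frac{f_a(x+z)}{f_a(x)}-1.
$$
They have degree at most $2D$ and no constant terms. There are at most $3D^2$ of them.

For a polynomial map $F(z)=\sum_tF_t[z^{\otimes t}]$ with symmetric coefficient arrays, put
$$
\|F\|_*=\sum_tR^t\|F_t\|.
$$
This norm is submultiplicative, both for products and for inner products of vector-valued maps. By the case assumption, the map $z\mapsto(\nabla^if_a(x+z)-\nabla^if_a(x))/\nu_{a,i}(x)$ has norm at most $e^{2\Lambda R}-1$. Hence each $u_{a,i}$ and each $w_a$ has norm at most $e^{4\Lambda R}-1\le5\Lambda R$, and
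$$
\sum_{a,i}\|u_{a,i}\|_*+\sum_a\|w_a\|_*\le1. \tag{11}
$$

Let $S=\sum_{a,i}|u_{a,i}(Z)|+\sum_a|w_a(Z)|$. By (5) and (11), $\|S\|_q\le\eta/R$ in either class.

When $S\le1/2$, no $f_a$ changes sign between $x$ and $x+Z$. On this event $\phi(x+Z)=h(x)\Psi(u(Z))$, where
$$
\Psi(u)=\prod_a\prod_{i<\deg f_a}\chi\!\left(\beta_{a,i}\frac{1+u_{a,i+1}}{1+u_{a,i}}\right)
$$
and the constants $\beta_{a,i}$ lie in $(0,4]$. Each variable occurs in at most two factors, and every factor lies in $[0,1]$. All partial derivatives of $\Psi$ of order at most $q$ are therefore bounded on the cube $\max|u_{a,i}|\le1/2$. The bound does not depend on the number of variables.

Let $Q$ be the Taylor polynomial of $\Psi$ at zero of degree $q-1$. Then
$$
|\phi(x+Z)-h(x)Q(u(Z))|\le CS^q.
$$
For $S\le1/2$ this is Taylor's theorem. For $S>1/2$, both terms on the left are at most $CS^q$ in absolute value. After taking expectations and multiplying by $r$, this error contributes at most $Cr(\eta/R)^q\le CI^{-1}$.

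The polynomial $Q\circ u$ has degree at most $2qD$. By (11) and the derivative bounds, $\|Q\circ u\|_*\le C$. Use Lemma 1(c), the inequality $(t-2)/2\ge t/6$ for $t\ge3$, and (8):
$$
\begin{aligned}
r\,|\mathbb EQ(u(Z_+))-\mathbb EQ(u(Z_-))|
&\le C\max_{3\le t\le2qD}R^{-t}r^{1-t/2}\|\Delta_t\|\\
&\le C\max_{3\le t\le2qD}\big(CD^{d/2}R^{-1}I^{-\epsilon/6}\big)^t\\
&\le CI^{-\epsilon/4}.
\end{aligned}
$$
This proves (10).

Now replace the $r$ terms of $\mathscr X$ one at a time, applying (10) with $x$ equal to the sum of the others. Together with (9), this gives
$$
|\mathbb E_+h(\mathscr X)-\mathbb E_-h(\mathscr X)|\le CI^{-2\delta}.
$$
Since $\mathcal R(h)=\frac12-\frac14(\mathbb E_+h-\mathbb E_-h)$, the theorem follows. $\square$

### A.7 Proof of Theorem 4

We may assume $P\ge I^{1/d}$. Indeed, $P_*\ge I^{m_*/(m_*+d-1)}$ implies $P_*/I^{1/d}\to\infty$. The assumption is thus automatic in the first claim. In the second claim we may increase $P$ to $\max(P,\lceil I^{1/d}\rceil)$, since adding rows cannot increase the Bayes risk.

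Replace $\mathbf A^{(j)}$ by $Q_j=(\mathbf A^{(j)}\mathbf A^{(j)\top})^{-1/2}\mathbf A^{(j)}$. This transforms the observation invertibly, so it preserves the Bayes risk. The projected factors become $Q_jU_j\mu^{(j)}+Q_jg^{(j)}$, and $Q_jg^{(j)}$ is standard Gaussian in $\mathbb R^P$.

Put $\tau=\sqrt{P/I}$. The row space of $Q_j$ is uniformly distributed, $s$ is fixed and $P\to\infty$. Hence the singular values of every $Q_jU_j$ lie in $[\tau/2,2\tau]$ with probability tending to one. On that event we have the model of Section A.1, with side $P$ and $r\le P^{dB}$.

If $P/P_*\to\infty$, then $r=o(P^{d-1})$ and $r\tau^{2m_*}\to\infty$. The bound (2) shows that the risk tends to zero.

If $P/P_*\to0$, we may pass to a subsequence on which either $r/P^{d-1}\to\infty$ or $r\tau^{2m_*}\to0$. Section A.3(b) covers the first case.

In the second case, we show that even the full list of factors is uninformative after a symmetrization. Multiply the $\mu^{(j)}$ by uniform random signs whose product is one. This preserves the law of $T$. It makes every latent moment of mixed parity vanish and leaves the others unchanged.

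Let $v$ stack the resulting vectors $Q_jU_j\mu^{(j)}$. It has mean zero, and its moments of degree below $m_*$ agree in the two classes. Relative to the standard Gaussian measure $\gamma$, the tuple of factors has density
$$
L_y(x)=\mathbb E_ye^{\langle v,x\rangle-\|v\|^2/2}\ge e^{-\mathbb E_y\|v\|^2/2}\ge c,
$$
by Jensen's inequality. Since $\tau\to0$, sub-Gaussianity gives
$$
\int\frac{(L_+-L_-)^2}{L_-}\,d\gamma\le C\sum_{t\ge m_*}\frac{\|\mathbb E_+v^{\otimes t}-\mathbb E_-v^{\otimes t}\|^2}{t!}\le\sum_{t\ge m_*}(C\tau^2)^t\le C\tau^{2m_*}.
$$
The chi-square divergence for $r$ independent tuples is therefore at most $(1+C\tau^{2m_*})^r-1$, which tends to zero. The projected tensor is a function of these tuples, so its Bayes risk tends to $1/2$. $\square$
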